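\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Consistent Community Detection\\ under the Distribution-Free Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distribution-Free Model (DFM) of Qing describes a weighted network through the block structure of its mean. Its main guarantee is an error bound for spectral clustering, derived from the matrix Bernstein inequality, the Davis--Kahan theorem and a perturbation theorem for k-means. We give a proof from first principles that needs only two short lemmas. The first bounds the noise by summing over walks one step at a time. The second passes from the noise to the clustering error without aligning eigenvectors. We recover the three cases of Qing's theorem as stated, and its general bound at every rank when the communities have comparable sizes. For arbitrary sizes we show that the general bound is false as printed, in two ways, and we prove a corrected bound that also saves a factor equal to the number of communities.
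\end{abstract}

\section{Introduction}
Spectral clustering finds communities by running k-means on the leading eigenvectors of a network. Its consistency under the Stochastic Blockmodel \cite{SBM} is well understood \cite{RCY,LR,JY,ZA}. Qing \cite{Qing} carried this theory over to weighted networks with the Distribution-Free Model, in which edge weights are independent and only their means are prescribed. Theorem 1 of \cite{Qing} bounds the error of a spectral method, the Distribution-Free Algorithm (DFA).

That theorem rests on three substantial results. The noise is controlled by the matrix Bernstein inequality, proved in \cite{Tropp12} from Lieb's concavity theorem. The eigenvectors are aligned by \cite[Lemma 5.1]{LR}, a form of the Davis--Kahan theorem \cite{DK}. The labels are compared by \cite[Lemma 2]{JY}, which is drawn from a theorem of Awasthi and Sheffet \cite{AS}. We cite none of them in our proofs, which use only Markov's inequality and basic linear algebra.

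This paper makes three contributions.

(i) We prove the noise bound by the trace method, with no enumeration of walks, no symmetrization and no recentering after truncation (Lemma \ref{noise}).

(ii) We replace eigenvector alignment and the k-means theorem by one deterministic argument (Lemma \ref{cluster}). The error bounds follow with explicit constants (Theorem \ref{main}).

(iii) We show that the general bound of \cite{Qing} needs two corrections when community sizes are very unequal (Examples \ref{exrank} and \ref{excap}). Its Cases (I)--(III) need none.

\medskip
\noindent\textbf{\textit{Notations.}}
Write $[m]=\{1,\ldots,m\}$. A matrix $M$ has transpose $M'$, $i$-th row $M(i,:)$, spectral norm $\|M\|$, Frobenius norm $\|M\|_F$ and singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. For vectors, $\|\cdot\|$ is the Euclidean norm. We use $e_i$ for a coordinate vector, $\one_T$ for an indicator, and $\triangle$ for symmetric difference. Logarithms are natural.

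\section{The Distribution-Free Model}
We keep the symbols of \cite{Qing}. The node set $[n]$ is partitioned into $K\ge2$ nonempty communities $\mathcal C_1,\ldots,\mathcal C_K$, numbered so that their sizes satisfy
\[
n_{\max}=n_1\ge n_2\ge\cdots\ge n_K=n_{\min}.
\]
Node $i$ has label $\ell(i)$, and $Z\in\{0,1\}^{n\times K}$ has $Z(i,k)=1$ exactly when $\ell(i)=k$. Fix $\rho>0$ and a symmetric $K\times K$ matrix $P$ of rank $K_0$ with $\max_{k,l}|P(k,l)|=1$, and put $\Omega=\rho ZPZ'$.

\begin{Definition}[DFM with noise \cite{Qing}]
We observe $\hat A=A+W$. Here $A$ and $W$ are symmetric random matrices with $\E[A]=\Omega$ and $\E[W]=0$, and the variables $A(i,j),W(i,j)$, $i\le j$, are independent with finite variances.
\end{Definition}

Set $\gamma=\max_{i,j}\mathrm{Var}(A(i,j))/\rho$, $\sigma_W^2=\max_{i,j}\mathrm{Var}(W(i,j))$, and
\[
H=\hat A-\Omega,\qquad \tau=\max_{i,j}|H(i,j)|,\qquad v=\gamma\rho n+\sigma_W^2n .
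\]
Thus the entries $H(i,j)$, $i\le j$, are independent, with mean zero and variance at most $v/n$.

Let $\Omega=U\Lambda U'$, where $U'U=I_{K_0}$ and $\Lambda$ is diagonal and invertible. Then $U=\Omega U\Lambda^{-1}=ZB$ with $B=\rho PZ'U\Lambda^{-1}$. So row $i$ of $U$ is $B(\ell(i),:)$. Define
\[
\delta_k=\min_{l\ne k}\|B(k,:)-B(l,:)\|,\qquad \delta=\min_k\delta_k .
\]
We assume $\delta>0$, since the bounds below are otherwise empty. This is automatic when $K_0=K$, by Equation \eqref{dist}.

\section{Method: DFA}
Algorithm \ref{alg} is the method of \cite{Qing}. As in that paper, k-means refers to a global minimizer. Ties in either step may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Distribution-Free Algorithm \cite{Qing}}\label{alg}
\begin{algorithmic}[1]
\Require $\hat A$, $K$ and $K_0$.
\State Form $\hat U\in\mathbb R^{n\times K_0}$ from orthonormal eigenvectors for the $K_0$ eigenvalues of $\hat A$ of largest absolute value.
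\State Minimize $\|\hat ZM-\hat U\|_F^2$ over $M\in\mathbb R^{K\times K_0}$ and $\hat Z\in\{0,1\}^{n\times K}$ with one $1$ in each row.
\State Return the labels $\hat\ell$ defined by $\hat Z(i,\hat\ell(i))=1$.
\end{algorithmic}
\end{algorithm}

The hypothesis on the noise is the same as in \cite{Qing}.

\begin{Assumption}\label{ass}
$v\ge\tau^2\log n$.
\end{Assumption}

\begin{Lemma}\label{noise}
For every $\alpha>0$,
\[
\PP\Big(\text{Assumption \ref{ass} holds and }\|H\|>e(\alpha+6)\sqrt{v\log n}\Big)\le n^{-\alpha-1}.
\]
\end{Lemma}

The idea is to truncate and rescale $H$ at the level $\sqrt{v/\log n}$. Every moment of an entry, including the first, then has absolute value at most $(\log n)/n$. In the trace expansion, the steps to unvisited nodes therefore have total weight at most $\log n$. A walk of logarithmic length has only $O(\log n)$ visited nodes to return to. The two kinds of step cost about the same, so the shape of a walk never has to be examined.

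With $\hat{\mathcal C}_k=\{i:\hat\ell(i)=k\}$, the error criterion of \cite{JY,Qing} is
\[
\hat f=\min_{\pi}\max_{k\in[K]}\frac{|\mathcal C_k\triangle\hat{\mathcal C}_{\pi(k)}|}{n_k},
\]
where $\pi$ ranges over the permutations of $[K]$. It can exceed $1$, but it never exceeds $n/n_{\min}$. The next lemma holds for every symmetric matrix $\hat A$.

\begin{Lemma}\label{cluster}
Let $\eta=64K_0\|H\|^2/\sigma_{K_0}^2(\Omega)$. Then $\hat f\le\eta/(\delta^2n_{\min})$, or else $\eta\ge n_k\delta_k^2$ for some $k\in[K]$.
\end{Lemma}

Theorem 1 of \cite{Qing} asserts Cases (I)--(III) below, together with the general bound $\hat f=O(R)$, where
\[
R=\frac{K_0K\,v\log n}{\sigma_{K_0}^2(P)\rho^2\delta^2n_{K_0}^2n_{\min}},
\]
all with probability $1-o(n^{-\alpha})$. The two lemmas give the following.

\begin{Theorem}\label{main}
Let $\alpha>0$ and $C=64e^2(\alpha+6)^2$. Under DFM, outside an event of probability at most $n^{-\alpha-1}$, Assumption \ref{ass} implies
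\begin{align}
\min\{\hat f,1\}&\le\frac{CK_0\,v\log n}{\sigma_{K_0}^2(\Omega)\,\delta^2n_{\min}}\le\frac CK\Big(\frac{n_{K_0}}{n_{\min}}\Big)^2R,\label{gen}\\
\hat f&\le C\Big(\frac{n_{\max}}{n_{\min}}\Big)^3R,\label{bal}
\end{align}
as well as the following three statements.
\begin{itemize}
\item Case (I): if $K_0=K$, then
\[
\hat f\le\frac{CK^2(\gamma\rho n+\sigma_W^2n)\,n_{\max}\log n}{\sigma_K^2(P)\rho^2n_{\min}^3}.
\]
\item Case (II): if also $K=O(1)$ and $n_{\max}/n_{\min}=O(1)$, then
\[
\hat f=O\Big(\frac{(\gamma\rho n+\sigma_W^2n)\log n}{\sigma_K^2(P)\rho^2n^2}\Big).
\]
\item Case (III): if moreover $\sigma_W^2=0$, then
\[
\hat f=O\Big(\frac{\gamma\log n}{\sigma_K^2(P)\rho n}\Big).
\]
\end{itemize}
\end{Theorem}

\begin{Remark}
The quantity $\tau$ is random, while the proof in \cite{Qing} treats it as a deterministic bound. Theorem \ref{main} covers both readings. If Assumption \ref{ass} holds surely, the bounds fail with probability at most $n^{-\alpha-1}=o(n^{-\alpha})$. For unbounded weights, such as Normal or Poisson ones, add the probability that the assumption fails. The proof never uses the means of the diagonal entries, so the diagonal of $A$ may also be set to zero.
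\end{Remark}

The proofs are in Appendix \ref{proofs}. They relate to the closest earlier arguments as follows.
\begin{itemize}
\item Lei and Rinaldo \cite{LR} and Zhou and Amini \cite{ZA} combine concentration, orthogonal alignment and a k-means lemma. Their concentration inputs are harder than Lemma \ref{noise}, and for Bernoulli edges they save the factor $\log n$. We borrow from \cite{LR} the distance formula \eqref{dist} and the use of a different separation $\delta_k$ for each community. Our Equation \eqref{resid} is the usual residual computation behind the $\sin\Theta$ theorem \cite{DK}, which takes one line when $\Omega$ has rank $K_0$.
\item Macgregor and Sun \cite{MS}, working with graph Laplacians, also avoid alignment. The identity \eqref{pyth} and the matching of clusters by nearest centers both appear there. They then prove that the projected true centers stay separated \cite[Lemmas 4.2--4.5]{MS}. We instead send the k-means centers back by a contraction and compare them with the rows of $B$, whose separation is $\delta$ by definition. This removes those four lemmas.
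\item The trace method goes back to Wigner \cite{Wigner}. F\"uredi and Koml\'os \cite{FK}, Vu \cite{Vu}, and Lu and Peng \cite{LP} obtain the sharp leading constant by encoding the closed walks in which every edge repeats. The bounds in \cite{Vu,LP} require $\log^4n$ where Assumption \ref{ass} has $\log n$. Keeping only the edges that discover a node is done in \cite{LP}, and charging a walk step by step is familiar from work on graph matrices \cite{KPX,Xu}. Our observation is that these two devices alone reach the precision needed here.
\item Tropp \cite{Tropp16} gives an elementary proof of an expectation form of the matrix Bernstein inequality. It covers general independent sums, and uses symmetrization and a matrix Khintchine inequality. Lemma \ref{noise} uses neither and gives the tail bound directly. For bounded entries its conclusion is known, up to the constant, from \cite{Tropp12}.
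\end{itemize}

We now return to the general bound $\hat f=O(R)$. By \eqref{bal}, it holds for all $K_0$ and $K$ when $n_{\max}/n_{\min}=O(1)$. For arbitrary sizes, the argument of \cite{Qing} relies on two further conditions. One is the inequality $\sigma_{K_0}(\Omega)\ge\rho\sigma_{K_0}(P)n_{K_0}$ of \cite[Lemma 3]{Qing}, which is true for $K_0=K$ but can fail otherwise. The other is that the error bound be small, as required by \cite[Lemma 2]{JY}. When that inequality holds and $CR<K$, Equation \eqref{gen} gives $\hat f\le CR/K$, which improves the original bound by a factor $K$. The next two examples show that neither condition can be dropped.

\begin{Example}[$n_{K_0}$ cannot replace $n_{\min}$]\label{exrank}
Let $n$ be large and $1\le m\le n^{1/5}$. Take $K=2$, $P=\mathrm{diag}(0,1)$, $n_2=m$, $\rho=1/(2m^2)$ and $W=0$. Let $A(i,j)=\pm1$ with probabilities $(1\pm\Omega(i,j))/2$. Then $v=n$ and $\tau\le2$, so Assumption \ref{ass} holds. Here $K_0=1$ and $\sigma_1(\Omega)=\rho m$, whereas $n_{K_0}=n-m$. Since $\delta^2=1/m$,
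\[
R=\frac{8m^4n\log n}{(n-m)^2}\longrightarrow0 .
\]
Consider two disjoint $m$-sets $T_1,T_2$ as candidates for $\mathcal C_2$. No partition into two clusters has $\hat f<1$ for both. Otherwise each $T_j$ would differ from some cluster in fewer than $m$ nodes. If the two clusters were the same we would get $|T_1\triangle T_2|<2m$, and if they were different we would get $n<4m$.

Run any algorithm on a symmetric matrix of independent fair signs. For some $j$, its error relative to $\mathcal C_2=T_j$ is then at least $1$ with probability at least $1/2$. With this choice of $\mathcal C_2$, the matrix $A$ can be coupled to equal the fair matrix except with probability at most $m^2\rho/2=1/4$. Hence $\PP(\hat f\ge1)\ge1/4$, although $R\to0$.
\end{Example}

\begin{Example}[$\hat f$ cannot replace $\min\{\hat f,1\}$]\label{excap}
Take $K=K_0=3$, $P=I_3$, $\rho=1$ and $A=\Omega$, with communities $[n-2]$, $\{n-1\}$ and $\{n\}$. Let $s\in\mathbb R^n$ have independent fair entries $\pm(n-3)^{-1/2}$ in positions $2,\ldots,n-2$ and zeros elsewhere, and let $W=2(e_1s'+se_1')$. Then $\tau^2=\sigma_W^2=4/(n-3)$, so Assumption \ref{ass} holds and $v=O(1)$. As $\delta\ge1$, we have $R=O(\log n)$. We show that $\hat f\ge n/8-1$ with probability tending to one. The statements below are meant in that sense.

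Let $T_+$ and $T_-$ be the sets where $s$ is positive and negative, so $|T_\pm|=n/2+o(n)$. Let $V$ have columns $\one_{\mathcal C_1}/\sqrt{n-2}$, $(e_1+s)/\sqrt2$ and $(e_1-s)/\sqrt2$. Then $V'V\to I_3$, and
\[
\hat A=V\,\mathrm{diag}(n-2,2,-2)\,V'+e_{n-1}e_{n-1}'+e_ne_n'.
\]
The first summand is supported on $\mathcal C_1$ and has three singular values of size at least $2\sigma_3^2(V)>1$. So $\hat U$ has the same column space as $V$. Up to an orthogonal transformation, which does not affect k-means, its columns are $e_1$ and $\one_{T_\pm}/\sqrt{|T_\pm|}$.

Using the three distinct nonzero rows of $\hat U$ as centers gives k-means cost $O(1/n)$. A cluster with at least $3n/4$ nodes would contain at least $n/5$ disjoint pairs from $T_+\times T_-$. The rows in such a pair have squared distance at least $4/n$, so the pair costs at least $2/n$ and the cluster costs at least $2/5$. Thus every cluster returned by DFA has fewer than $3n/4$ nodes. Under any matching, one of the two clusters matched to a singleton has more than $n/8$ nodes, and $\hat f\ge n/8-1$.
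\end{Example}

\section{Conclusions}
The consistency of DFA follows from one sum over walks and one comparison of projections. The argument gives Cases (I)--(III) of \cite{Qing} unchanged and corrects the general bound for unequal communities. It retains the factor $\log n$ of the original theorem. It would be interesting to find an equally short proof of the rate without this factor that is known for Bernoulli edges \cite{LR}.

\appendix
\section{Proofs under DFM}\label{proofs}

\subsection{Proof of Lemma \ref{noise}}
\begin{proof}
If $v=0$, Assumption \ref{ass} forces $H=0$. Otherwise put
\[
b=\sqrt{v/\log n},\qquad p=\frac{\log n}{n},\qquad X(i,j)=\frac{H(i,j)}{b}\,\one_{\{|H(i,j)|\le b\}}.
\]
Then $|X(i,j)|\le1$, and $H=bX$ whenever Assumption \ref{ass} holds. We claim that
\begin{equation}\label{mom}
|\E[X(i,j)^m]|\le p\qquad\text{for all } i\ne j\text{ and all integers } m\ge1 .
\end{equation}
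Indeed, $Y=H(i,j)/b$ has $\E[Y]=0$ and $\E[Y^2]\le p$. For $m\ge2$ we have $|X(i,j)|^m\le Y^2$. For $m=1$ we have $|\E[X(i,j)]|=|\E[Y\one_{\{|Y|>1\}}]|\le\E[Y^2]$.

Let $q$ be a positive even integer. In a sequence of nodes $i_0,\ldots,i_q$, give step $t\in[q]$ the weight $w_t=p$ if $i_t\notin\{i_0,\ldots,i_{t-1}\}$, and $w_t=1$ otherwise. By independence, $\E\prod_tX(i_{t-1},i_t)$ factors over the distinct unordered pairs traversed, and each factor has absolute value at most $1$. Steps to unvisited nodes traverse distinct off-diagonal pairs, so \eqref{mom} gives $|\E\prod_tX(i_{t-1},i_t)|\le\prod_tw_t$.

For fixed $i_0,\ldots,i_{t-1}$, at most $q$ nodes have been visited, so $\sum_{i_t}w_t\le np+q$. Expand the trace, drop the constraint $i_q=i_0$, and sum over $i_q,i_{q-1},\ldots,i_0$ in that order:
\[
\E\|X\|^q\le\E\,\mathrm{tr}(X^q)\le\sum_{i_0,\ldots,i_q}\prod_{t=1}^qw_t\le n(\log n+q)^q .
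\]
Markov's inequality gives $\PP(\|X\|>e(\log n+q))\le ne^{-q}$. Take $q$ to be the least even integer that is at least $(\alpha+2)\log n$. Then $ne^{-q}\le n^{-\alpha-1}$, and $\log n+q\le(\alpha+6)\log n$ because $2\le3\log n$.
\end{proof}

\subsection{Proof of Lemma \ref{cluster}}
\begin{proof}
Let $G=U'\hat U$, so that $\|G\|\le1$. Expanding the squares shows that
\begin{equation}\label{pyth}
\|\hat U-UG\|_F^2=K_0-\|G\|_F^2=\|U-\hat UG'\|_F^2=:\varepsilon^2 .
\end{equation}
Let $Q=I-\hat U\hat U'$. Then $\|Q\hat A\|\le\|H\|$. This is trivial if $K_0=n$. Otherwise the span of the leading $K_0+1$ eigenvectors of $\hat A$ contains a unit vector $x$ with $\Omega x=0$, and $\|Q\hat A\|=\sigma_{K_0+1}(\hat A)\le\|\hat Ax\|=\|Hx\|$. Since $U=(\hat A-H)U\Lambda^{-1}$, it follows that
\begin{equation}\label{resid}
\varepsilon=\|QU\|_F=\|Q(\hat A-H)U\Lambda^{-1}\|_F\le\frac{2\sqrt{K_0}\,\|H\|}{\sigma_{K_0}(\Omega)} .
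\end{equation}

Let $(\hat Z,M)$ be the k-means solution. The matrix $UG=Z(BG)$ is a competitor, so $\|\hat ZM-\hat U\|_F\le\varepsilon$. Hence
\begin{equation}\label{back}
\|\hat ZMG'-U\|_F\le\|(\hat ZM-\hat U)G'\|_F+\|\hat UG'-U\|_F\le2\varepsilon .
\end{equation}

For $a\in[K]$, let $g(a)$ be the index of a row of $B$ nearest to $M(a,:)G'$, and let $S=\{i:g(\hat\ell(i))\ne\ell(i)\}$. For $i\in S$, row $i$ of $\hat ZMG'$ is at least as close to another row of $B$ as it is to $B(\ell(i),:)=U(i,:)$. Its distance from $U(i,:)$ is therefore at least $\delta_{\ell(i)}/2$. By \eqref{back} and \eqref{resid},
\[
\sum_{i\in S}\delta_{\ell(i)}^2\le16\varepsilon^2\le\eta .
\]
If $g$ is a permutation, then $\mathcal C_k\triangle\hat{\mathcal C}_{g^{-1}(k)}\subseteq S$ for every $k$, so $\hat f\le|S|/n_{\min}\le\eta/(\delta^2n_{\min})$. Otherwise $g$ omits some value $k$. Then $\mathcal C_k\subseteq S$, so $n_k\delta_k^2\le\eta$.
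\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Outside the event in Lemma \ref{noise}, Assumption \ref{ass} gives
\begin{equation}\label{eta}
\eta\le\frac{CK_0\,v\log n}{\sigma_{K_0}^2(\Omega)}\le\frac{CK_0\,v\log n}{\sigma_{K_0}^2(P)\rho^2n_{\min}^2}.
\end{equation}
For the second inequality, note that $L=(Z'Z)^{-1}Z'$ satisfies $\rho P=L\Omega L'$ and $\|L\|^2=1/n_{\min}$, so $\rho\sigma_{K_0}(P)\le\sigma_{K_0}(\Omega)/n_{\min}$.

Both alternatives of Lemma \ref{cluster} imply $\min\{\hat f,1\}\le\eta/(\delta^2n_{\min})$. With \eqref{eta}, this proves \eqref{gen}. Equation \eqref{bal} follows because $\hat f\le(n/n_{\min})\min\{\hat f,1\}$ and $n\le Kn_{\max}$.

Now let $K_0=K$. Then $B$ is square and $B'(Z'Z)B=U'U=I_K$, so $BB'=(Z'Z)^{-1}$. Therefore
\begin{equation}\label{dist}
\|B(k,:)-B(l,:)\|^2=\frac1{n_k}+\frac1{n_l}\qquad(k\ne l).
\end{equation}
In particular $\delta^2\ge1/n$, and $n_k\delta_k^2\ge1$ for every $k$. The first alternative of Lemma \ref{cluster} thus gives $\hat f\le\eta n/n_{\min}$. The second gives $\eta\ge1$, and again $\hat f\le n/n_{\min}\le\eta n/n_{\min}$. Together with \eqref{eta} and $n\le Kn_{\max}$, this is Case (I). Case (II) follows since then $n_{\max}/n_{\min}^3=O(n^{-2})$, and Case (III) follows on setting $\sigma_W^2=0$.
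\end{proof}

\end{document}
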